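# A short proof of the iterative algorithm for the general max-min fairness problem

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A short proof is given of Tomaszewski's theorem on the iterative algorithm for max-min fairness. For a convex solution space and $m$ concave outcome functions, and provided that its sub-problems attain their optima, the algorithm returns the unique max-min fair outcome vector after solving at most $m(m+3)/2$ sub-problems. The proof rests on one observation about the first iteration at which an outcome vector differs from the assigned values. Combined with the usual averaging step, it gives termination. Combined with one exchange of two components, it gives fairness and uniqueness together.

## 1. INTRODUCTION

When traffic streams compete for scarce link capacity, a rule is needed to decide how much of each stream is carried. Maximising the total flow may starve some streams, while equal shares may leave capacity idle. Max-min fairness (MMF) avoids both effects [1]. It makes the smallest share as large as possible, then the second smallest, and so on.

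The usual way to compute such an allocation is to raise a common lower bound on the shares, freeze the shares that cannot exceed it, and repeat with the rest [2–4]. Tomaszewski [2] showed that this works for any convex solution space and concave outcome functions. His proof takes a supposedly better vector, groups the indices of both vectors by value, and compares the sizes and contents of the groups. Uniqueness is left to a second argument of the same kind.

The shortest earlier argument known to the present author is that of Bei, Lu and Suksompong [5, Proposition 3.2], who follow Reference [6] and treat linear outcomes on a polytope. They obtain a fair solution from compactness, and then argue that every fair solution agrees with the values frozen by the algorithm. The first iteration is written out and the others are left to analogy. A complete version is an induction in which, at each iteration, the frozen entries are set aside and the remaining sorted entries are compared.

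Concave outcomes need one further step. Termination is proved by averaging solutions, but the frozen values are imposed by equations, and concavity alone gives only inequalities for the average. This point does not arise in Reference [5] and is passed over in Reference [2].

Can fairness be verified directly, with no existence theorem, no counting of equal components and no induction on sorted vectors? Can the same reasoning also deal with the equations? This paper answers both questions with a single lemma, which involves neither sorting nor convexity. Sorted vectors then enter the correctness proof in just one chain of inequalities.

## 2. PROBLEM AND ALGORITHM

Let $X$ be a non-empty subset of a real vector space, let $f=(f_1,\ldots,f_m):X\to\mathbb{R}^m$, and let $Y=f(X)$ be the set of outcome vectors. Function $f$ is called concave if every $f_j$ is concave.

Write $u\prec v$ if $u\ne v$ and $u$ is smaller than $v$ at the first position where they differ, and write $u\preceq v$ if $u\prec v$ or $u=v$. Let $\langle y\rangle$ be vector $y$ sorted in non-decreasing order. A vector $y^0=f(x^0)$, and also the solution $x^0\in X$, is *max-min fair* if

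$$\langle y\rangle\preceq\langle y^0\rangle\qquad\text{for all } y\in Y. \tag{2.1}$$

Only one property of sorting is needed:

$$\langle y\rangle\preceq y'\qquad\text{for every rearrangement } y' \text{ of } y. \tag{2.2}$$

Indeed, at the first position where the two arrangements differ, both have the same entries left to choose from, and $\langle y\rangle$ takes the smallest.

The algorithm below is that of Reference [2]. Iteration $k$ starts with the set $I'_k$ of unassigned indices, finds a level $\gamma_k$, and assigns this level to the indices in a set $I_k\subseteq I'_k$.

**Algorithm 1.**

*Step 0:* Set $k:=1$ and $I'_1:=\{1,\ldots,m\}$.

*Step 1:* If $I'_k=\emptyset$, return $x^0:=x^{k-1}$ and $y^0:=f(x^0)$. Otherwise find an optimal solution $(x^k,\gamma_k)$ of problem $P_k$.

*Step 2:* Solve test $T_k(i)$ for every $i\in I'_k$ with $f_i(x^k)=\gamma_k$. Let $I_k$ consist of the tested indices for which the optimal value is $\gamma_k$.

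*Step 3:* Set $I'_{k+1}:=I'_k\setminus I_k$, increase $k$ by one and return to Step 1.

Problem $P_k$ is to maximise $\gamma$ over $x\in X$ and $\gamma\in\mathbb{R}$ subject to

$$f_j(x)=\gamma_h\qquad (h<k,\ j\in I_h), \tag{2.3a}$$

$$f_j(x)\ge\gamma\qquad (j\in I'_k). \tag{2.3b}$$

Test $T_k(i)$ is to maximise $f_i(x)$ over $x\in X$ subject to the same constraints, with $\gamma$ fixed at $\gamma_k$.

The steps are defined only under the following assumption, which is implicit in Reference [2].

**(A)** Every sub-problem called by the algorithm has an optimal solution.

Only indices with $f_i(x^k)=\gamma_k$ can enter $I_k$. Hence $f(x^k)$ takes all the values assigned in iterations $1,\ldots,k$, and $(x^k,\gamma_k)$ is feasible for $P_{k+1}$. It follows that

$$\gamma_1\le\gamma_2\le\cdots \tag{2.4}$$

and that, if the algorithm stops, $y^0_j=\gamma_h$ for all $h$ and all $j\in I_h$. Since $P_1$ is feasible and $x^k$ is feasible for the tests of iteration $k$, no sub-problem is infeasible. In particular, (A) holds whenever $X$ is compact and $f$ is continuous.

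Several ingredients of the proof are known. The averaging of test solutions in Proposition 1 is taken from References [2, 5]. Lemma 1 is a form of the classical property that a share can be raised only at the expense of one that is no larger [1]. The link between that property and condition (2.1) is studied in References [4, 7]. Numbering the components so that one vector is sorted, and then looking at the first difference, is also used in the uniqueness proof for compact convex sets in [8, Theorem 2]. The contribution here is the shorter route: the property is read directly from the tests, it supplies the equations needed for averaging, and (2.2) turns it into the theorem.

## 3. PROOF AND COMPLEXITY

Fix a run of the algorithm, not yet known to be finite. Say that a vector $y$ *departs at* $h$ if $h$ is the first iteration such that $y_i\ne\gamma_h$ for some $i\in I_h$.

**Lemma 1:** *If $y\in Y$ departs at $h$, then $y_j<\gamma_h$ for some $j\in I'_h$.*

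*Proof.* Let $y=f(x)$ and take $i\in I_h$ with $y_i\ne\gamma_h$. As $h$ is the first such iteration, $x$ satisfies the equations of $T_h(i)$. If $y_j\ge\gamma_h$ for all $j\in I'_h$, then $x$ is feasible for $T_h(i)$ with value $y_i>\gamma_h$. This contradicts $i\in I_h$. ∎

The first use of the lemma is to show that the algorithm makes progress.

**Proposition 1:** *Let $X$ be convex, let $f$ be concave, and assume (A). Then the levels $\gamma_k$ increase strictly and no set $I_k$ is empty. Hence the algorithm stops after at most $m$ iterations.*

*Proof.* Suppose that $I'_{k+1}\ne\emptyset$. For each $i\in I'_{k+1}$ choose a point that is feasible for the tests of iteration $k$ and at which $f_i>\gamma_k$: take the solution of $T_k(i)$ if $i$ was tested, and $x^k$ otherwise. Let $x\in X$ be the average of these points, and let $y=f(x)$.

By (2.3) and (2.4), each chosen point has $f_j\ge\gamma_h$ whenever $h\le k$ and $j\in I'_h$. Concavity therefore gives

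$$y_j\ge\gamma_h\quad(h\le k,\ j\in I'_h),\qquad\qquad y_i>\gamma_k\quad(i\in I'_{k+1}).$$

By the first group of inequalities and Lemma 1, $y$ does not depart at any $h\le k$. In other words, $x$ satisfies the equations of $P_{k+1}$. The second group then gives $\gamma_{k+1}>\gamma_k$.

If $I_k$ were empty, then $I'_{k+1}=I'_k\neq\emptyset$ and $P_{k+1}$ would be the same problem as $P_k$, contradicting $\gamma_{k+1}>\gamma_k$. ∎

The second use of the lemma gives the main theorem.

**Proposition 2:** *Let $X$ be convex, let $f$ be concave, and assume (A). Then the output of Algorithm 1 satisfies $\langle y\rangle\prec\langle y^0\rangle$ for every $y\in Y$ other than $y^0$. Thus $x^0$ is a max-min fair solution, and $y^0$ is the only max-min fair outcome vector.*

*Proof.* Number the indices in the order in which they are assigned, so that $y^0=\langle y^0\rangle$ by (2.4). A vector $y\in Y$ other than $y^0$ departs at some $h$. Let $p$ be the first index in $I_h$. Then $y$ and $y^0$ agree before position $p$, and Lemma 1 gives $j\ge p$ with $y_j<\gamma_h=y^0_p$. Let $y'$ be $y$ with components $p$ and $j$ exchanged ($y'=y$ if $j=p$). By (2.2),

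$$\langle y\rangle\preceq y'\prec y^0=\langle y^0\rangle. \qquad ∎$$

This completes the proof of correctness and uniqueness. The uniqueness statement of Reference [2] does not mention the algorithm, and it too follows from Proposition 2, even when (A) fails.

**Proposition 3:** *For convex $X$ and concave $f$, at most one outcome vector is max-min fair.*

*Proof.* Let $u=f(a)$ and $v=f(b)$ be distinct. Apply Proposition 2 to the segment $[u,v]$ with the identity as the outcome function; (A) holds there by compactness. The output $z=tu+(1-t)v$ differs from at least one endpoint, say $u$, so $\langle u\rangle\prec\langle z\rangle$. By concavity, $w=f(ta+(1-t)b)\in Y$ is componentwise at least $z$. Arranging $z$ in the order that sorts $w$ and using (2.2) gives $\langle z\rangle\preceq\langle w\rangle$. Hence $u$ is not max-min fair. ∎

As in Reference [2], complexity is measured by the number of sub-problems solved. Under the assumptions of Proposition 1, $|I'_k|\le m-k+1$. Iteration $k$ solves $P_k$ and at most $|I'_k|$ tests, so the total is at most

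$$\sum_{k=1}^{m}(m-k+2)=\frac{m(m+3)}{2}.$$

Two practical consequences hold under the same assumptions. First, the sub-problems can be written as convex programmes by replacing "$=$" with "$\ge$" in (2.3a). For $k\ge2$, by (2.4) and Lemma 1, any solution of the relaxed constraints with $\gamma\ge\gamma_{k-1}$ satisfies the equations anyway. The relaxation therefore changes neither the optimal solutions of $P_k$ nor the feasible set of $T_k(i)$.

Second, Step 2 may end as soon as one index has entered $I_k$, a shortcut mentioned in Reference [2]. The levels then need not increase strictly, but (2.4), Lemma 1 and the proof of Proposition 2 are unchanged. An iteration with $I_k=\emptyset$ would still have run all its tests, so the proof of Proposition 1 still excludes it.
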